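\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\eps}{\epsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\man}{\mathcal{M}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xs}{x^\ast}
\newcommand{\norm}[1]{\left\| #1 \right\|_2}

\title{{\bf Manifold-Based Signal Recovery without a Stable Embedding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive Sensing (CS) seeks to reconstruct a high-dimensional
signal from a few random linear measurements. For signals near a
low-dimensional manifold, Wakin proved in 2010 that least-squares
recovery is instance-optimal in probability, with leading constant
$1+\eps/4$ and a small additive error. His proof builds on the stable
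embedding theorem for manifolds, and a later analysis uses chaining.
In this paper, we prove the full result with neither. We need only
one net, a tail bound for a single vector (proved here in a few
lines), and the operator norm of the measurement matrix. The recovery
argument contains no differential geometry. We also give short proofs
of the accompanying deterministic and parameter estimation bounds,
and we show that one tangent space is enough to remove the additive
error.
\end{abstract}

\noindent {\bf Keywords.} Manifolds, Compressive Sensing, random
projections, instance optimality, covering numbers, signal recovery,
parameter estimation.

\medskip

\noindent {\bf AMS Subject Classification.} 53A07, 60D05, 68P30, 94A12.

\section{Introduction}

\subsection{Manifold models and compressive measurements}

Many signals with a large number $N$ of samples are governed by a
small number $K$ of parameters, such as the delay of a pulse or the
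pose of an object. A natural model for such a family is a
$K$-dimensional manifold $\man \subset \real^N$. In Compressive
Sensing (CS), a signal $x$ on or near $\man$ is observed only through
$$
y = \Phi x + \eta,
$$
where $\Phi$ is a random $M \times N$ matrix and $\eta \in \real^M$
is noise. We wish to compare the best fit to the measurements with
the best fit to the signal itself:
\begin{equation}
\xh \in \arg\min_{z \in \man} \norm{y - \Phi z},
\qquad
\xs \in \arg\min_{z \in \man} \norm{x - z}.
\label{eq:est}
\end{equation}

\subsection{Instance-optimal recovery}

The main theorem of Wakin~\cite[Theorem 5]{wakin} makes this
comparison for a manifold with volume $V$, condition number $1/\tau$,
and geodesic covering regularity $R$. It states that if $x$ is fixed
and $\Phi$ is a random orthoprojector with
\begin{equation}
M = O\left( \frac{K \log(N V R \tau^{-1} \eps^{-1}) \log(1/\rho)}{\eps^2} \right)
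\label{eq:order}
\end{equation}
rows, $M \le N$, then with probability at least $1-\rho$,
\begin{equation}
\norm{x-\xh} \le (1+0.25\eps)\norm{x-\xs} + (2+0.32\eps)\norm{\eta}
+ \frac{\eps^2\tau}{936N}.
\label{eq:wakin}
\end{equation}

Nearly all of the work behind (\ref{eq:wakin}) goes into showing that
$\Phi$ approximately preserves the length of every chord of $\man$.
We show that this work can be omitted. The recovery argument applies
it to just one chord, which joins $\xh$ to the nearest point of a
net, and needs only an upper bound there. The trivial bound
$\norm{\Phi v} \le \sqrt{N}\norm{v}$ serves equally well if the net
is $\sqrt{N}$ times finer. This adds $\frac{K}{2}\log N$ to the
logarithm of the covering bound, a cost that (\ref{eq:order}) already
allows.

\subsection{Paper organization}

Section~\ref{sec:prior} reviews earlier proofs and the ideas we
borrow, and Section~\ref{sec:setup} fixes definitions.
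Section~\ref{sec:det} treats the deterministic bound
of~\cite{wakin}. Section~\ref{sec:prob} presents the main theorem and
two complements, and Section~\ref{sec:concl} concludes. The proof of
the main theorem consists of Appendices~\ref{app:tail}
and~\ref{app:main}, which can be read without the other appendices.

\section{Earlier Analyses of Compressive Recovery}
\label{sec:prior}

\subsection{Recovery through stable embeddings}

Baraniuk and Wakin~\cite{bw} showed that, with $M$ as in
(\ref{eq:order}), a random orthoprojector is likely to satisfy
\begin{equation}
(1-\eps)\norm{z-z'} \le \norm{\Phi z - \Phi z'} \le (1+\eps)\norm{z-z'}
\quad \mbox{for all } z,z' \in \man.
\label{eq:embed}
\end{equation}
Their proof places a net on $\man$ and a further net in the tangent
space at each of its points. It then treats long and short chords
separately, using estimates for curvature, for the turning of tangent
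spaces, and for self-avoidance. The proof of (\ref{eq:wakin})
in~\cite{wakin} adds $x$ and $\xs$ to this construction and also
invokes its conclusion (\ref{eq:embed}). Eftekhari and
Wakin~\cite{ew} later obtained an analogue for Gaussian matrices,
with additive term $\eps\tau/40$ and with $M$ independent of $N$,
from geometric estimates and a chaining argument over infinitely many
nets.

Short deductions of recovery from a lower bound on chords are well
known~\cite{cdd,bora,kg}. They leave that lower bound to be proved,
and because they pass through $\norm{\xh-\xs}$, they give a leading
constant of at least $3$ and do not yield (\ref{eq:wakin}). Iwen and
Maggioni~\cite{im} prove a constant-factor bound for a different,
efficient decoder.

\subsection{Recovery through distances from one point}

Indyk and Naor~\cite{in} observed that to preserve the approximate
nearest neighbor of one query, it suffices that one distance not
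expand and that the other distances from the query not contract too
much. They applied this to sets of small doubling dimension. Closest
to our argument is that of Jalali and Maleki~\cite[Theorem 2]{jm},
who analyze least squares over a {\em finite} codebook, under noisy
Gaussian measurements, with one upper tail bound and a union of lower
tail bounds.

We use the same kind of event. The passage from a net to a continuum
by an operator norm is also standard; it appears within~\cite{bw} and
in~\cite{kg}. The rounding of $\xh$ to a net and the treatment of
noise are as in~\cite{wakin}. Our contribution is to show that these
elementary steps alone prove (\ref{eq:wakin}), for the decoder that
searches all of $\man$ and with no loss in the constants or in
(\ref{eq:order}).

\section{Manifolds and Random Measurements}
\label{sec:setup}

\subsection{Manifold models}

Unless stated otherwise, $\man$ is a compact Riemannian submanifold
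of $\real^N$, without boundary as in~\cite{nsw}, with dimension
$K \ge 1$, volume $V$, and geodesic distance $d_\man$.

\begin{definition}{\em \cite{federer,nsw}}
The {\em condition number} of $\man$ is $1/\tau$, where the reach
$\tau$ is the supremum of the radii for which the open normal bundle
of $\man$ embeds in $\real^N$.
\end{definition}

\begin{definition}{\em \cite{bw}}
A {\em $T$-net} is a set $A \subset \man$ such that each point of
$\man$ is within geodesic distance $T$ of $A$. Let $G(T)$ be the
least size of a $T$-net. The manifold has {\em geodesic covering
regularity} $R$ for resolutions up to $T_0$ if
\begin{equation}
G(T) \le R^K V K^{K/2} \, T^{-K} \quad \mbox{for } 0 < T \le T_0.
\label{eq:cover}
\end{equation}
\end{definition}

The proof in~\cite{wakin} applies (\ref{eq:cover}) at
$T = \eps^2\tau/(3100N)$. We likewise take $T_0$ to be at least this
large, and all of our nets are finer.

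As usual, (\ref{eq:order}) means that a large enough absolute
constant times the displayed expression suffices. That expression
presupposes a normalization, say $\rho \le 1/2$ and (when $K \ge 2$)
$V \ge 1$, since it can otherwise be driven to zero by letting
$\rho \to 1$ or by changing the unit of length. Our conditions on $M$
are explicit and valid without this normalization, which we use only
to compare them with (\ref{eq:order}).

\subsection{Random orthoprojectors}

An {\em orthoprojector} is a matrix $\Phi = \sqrt{N/M}\,\Xi$, where
$\Xi$ is $M \times N$ with orthonormal rows. It is {\em random} if
its row space is uniformly distributed. Every orthoprojector obeys
\begin{equation}
\norm{\Phi v} \le \sqrt{N}\norm{v} \quad \mbox{for all } v \in \real^N.
\label{eq:op}
\end{equation}
Our only probabilistic tool is the following classical estimate (see
Dasgupta and Gupta~\cite{dg}).

\begin{lemma}
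Fix $v \in \real^N$ and $0<\delta<1$, and let $\Phi$ be a random
orthoprojector. Each of the events
$\norm{\Phi v} < (1-\delta)\norm{v}$ and
$\norm{\Phi v} > (1+\delta)\norm{v}$ has probability at most
$e^{-M\delta^2/2}$.
\label{lem:tail}
\end{lemma}

\noindent {\bf Proof:} See Appendix~\ref{app:tail}.

\section{A deterministic bound in $\ell_2$}
\label{sec:det}

We first record what a stable embedding gives for all signals at
once. The next bound is~\cite[Theorem 4]{wakin}, where it is derived
from a constrained optimization problem. It also follows directly
from Pythagoras' theorem.

\begin{thm}
Let $\man \subset \real^N$ be any set, and let $\Phi$ be an
orthoprojector satisfying (\ref{eq:embed}) with $0<\eps<1$. For every
$x \in \real^N$, with $y=\Phi x$, any minimizers in (\ref{eq:est})
satisfy
$$
\norm{x-\xh} \le \sqrt{1+2s+4s^2}\,\norm{x-\xs},
\qquad s = \sqrt{\frac{N}{M(1-\eps)^2}-1}.
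$$
\label{thm:det}
\end{thm}

\noindent {\bf Proof:} See Appendix~\ref{app:det}.

\medskip

A factor of order $\sqrt{N/M}$ is unavoidable here~\cite{wakin},
because $x$ may be chosen after $\Phi$. From now on $x$ is fixed
first, and we make no further use of (\ref{eq:embed}).

\section{Probabilistic bounds in $\ell_2$}
\label{sec:prob}

\subsection{Signal recovery}

The following is the main theorem of~\cite{wakin}, with an explicit
number of measurements and a slightly smaller noise constant.

\begin{thm}
Fix $x \in \real^N$, a nearest point $\xs \in \man$, and
$0<\eps,\rho<1$. Let $\Phi$ be a random $M \times N$ orthoprojector
with
\begin{equation}
\frac{162}{\eps^2}\left( K \log\frac{3100\,N^2 R}{\eps^2\tau}
+ \log\frac{2V}{\rho} \right) \le M \le N.
\label{eq:meas}
\end{equation}
Then with probability at least $1-\rho$, for every $\eta \in \real^M$
and every minimizer $\xh$ in (\ref{eq:est}),
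\begin{equation}
\norm{x-\xh} \le (1+0.25\eps)\norm{x-\xs} + (2+0.25\eps)\norm{\eta}
+ \frac{\eps^2\tau}{936N}.
\label{eq:main}
\end{equation}
The number of measurements required by (\ref{eq:meas}) is within the
order (\ref{eq:order}).
\label{thm:main}
\end{thm}

\noindent {\bf Proof:} See Appendix~\ref{app:main}.

\medskip

In the proof of (\ref{eq:main}), $\tau$ is merely a unit of length.
The bound therefore holds for any compact set whose Euclidean
covering numbers obey (\ref{eq:cover}) with $K \le N$, including sets
with boundaries, corners, or self-intersections. Note also that the
noise may depend on $\Phi$, and that $\log(1/\rho)$ enters
(\ref{eq:meas}) as a summand, whereas in (\ref{eq:order}) it is a
factor.

\subsection{Parameter estimation}

When $\man$ is parameterized isometrically, the error in the
estimated parameter is $d_\man(\xh,\xs)$. The bound
of~\cite[Theorem 6]{wakin} on this quantity follows from
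Theorem~\ref{thm:main} by the same deduction as in that paper.

\begin{thm}
Whenever (\ref{eq:main}) holds and
$\norm{x-\xs}+\norm{\eta} \le \tau/5$,
$$
d_\man(\xh,\xs) \le (4+0.5\eps)\left(\norm{x-\xs}+\norm{\eta}\right)
+ \frac{\eps^2\tau}{468N}.
$$
\label{thm:param}
\end{thm}

\noindent {\bf Proof:} See Appendix~\ref{app:param}.

\subsection{Recovery with no additive term}

The bounds with leading constant $1+O(\eps)$ in~\cite{wakin,ew} carry
an additive term, which dominates when $x$ is very close to $\man$
and the noise is weak. We can remove it by adding to our net the
directions of one subspace. The proof separates near and far points,
as in~\cite{bw} and~\cite[Proposition 2]{kg}, and needs only the
tangent space at $\xs$. A noise-free Gaussian counterpart, in terms
of doubling dimension, is given in~\cite{in}.

\begin{thm}
Fix $x$, $\xs$, $\eps$, and $\rho$ as in Theorem~\ref{thm:main}, and
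let
$$
n = G\left(\frac{\eps^2\tau}{5184N}\right)
+ \left(\frac{216\sqrt{N}}{\eps}\right)^{K+1} + 1.
$$
Let $\Phi$ be a random orthoprojector with
$648\,\eps^{-2}\log(n/\rho) \le M \le N$. Then with probability at
least $1-\rho$, for every $\eta$ and every minimizer $\xh$,
$$
\norm{x-\xh} \le (1+0.25\eps)\norm{x-\xs} + (2+0.25\eps)\norm{\eta}.
$$
The required number of measurements is again within the order
(\ref{eq:order}).
\label{thm:exact}
\end{thm}

\noindent {\bf Proof:} See Appendix~\ref{app:exact}.

\section{Conclusions and future work}
\label{sec:concl}

We have seen that recovery of a fixed signal depends only on the
distances from that signal to the model, and that a single net
controls these distances well enough to give (\ref{eq:wakin}).
Smoothness is needed only to pass to geodesic distance or to remove
the additive term. Our use of (\ref{eq:op}) retains the $\log N$ in
(\ref{eq:order}), so we do not reprove the dimension-free measurement
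bound of~\cite{ew}. It would be interesting to know whether that
bound also has a proof that works at one scale.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}

We use the standard comparison of the sphere with a Gaussian vector.
Assume $\norm{v}=1$, let $g$ be standard Gaussian in $\real^N$, and
put $Y = g_1^2+\cdots+g_M^2$. By rotation invariance,
$M\norm{\Phi v}^2$ has the law of $Z = NY/\norm{g}^2$. Since $Z$
depends only on the direction of $g$, it is independent of
$\norm{g}$, and so $\E[Y \mid Z] = Z\,\E\norm{g}^2/N = Z$. By
Jensen's inequality,
$$
\E e^{tZ} \le \E e^{tY} = (1-2t)^{-M/2} \quad \mbox{for all } t<1/2.
$$
Let $s = 1\pm\delta$ and $t = (1-s^{-2})/2$, which has the sign of
$s-1$. For either sign, the event in question is
$tZ > tMs^2 = M(s^2-1)/2$. By Markov's inequality and
$s \le e^{s-1}$, its probability is at most
$$
s^M e^{-M(s^2-1)/2} \le e^{-M(s-1)^2/2} = e^{-M\delta^2/2}.
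$$
\qed

\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}

Let $P$ be the orthogonal projection onto the row space of $\Phi$, so
that $\norm{\Phi v} = \sqrt{N/M}\norm{Pv}$, and let $Q=I-P$. Put
$a = \norm{P(x-\xs)}$, $b=\norm{Q(x-\xs)}$, and $h=\xh-\xs$. The
choice of $\xh$ gives $\norm{P(x-\xh)} \le a$, and hence
$\norm{Ph} \le 2a$. The lower bound in (\ref{eq:embed}) gives
$\norm{Qh} \le s\norm{Ph} \le 2sa$. Therefore
$$
\norm{x-\xh}^2 \le a^2 + (b+2sa)^2 \le (1+2s+4s^2)(a^2+b^2),
$$
and $a^2+b^2 = \norm{x-\xs}^2$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{The recovery bound}

Let $\delta=\eps/9$ and $T = \eps^2\tau/(3100N^{3/2})$, let $A$ be a
$T$-net of size $G(T)$, and define
$$
f(v) = (1-\delta)\norm{v} - \norm{\Phi v}.
$$
By (\ref{eq:cover}) and $K \le N$, condition (\ref{eq:meas}) gives
$M\delta^2/2 \ge \log(2G(T)/\rho)$. We apply Lemma~\ref{lem:tail} to
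$G(T)+1$ vectors and conclude that, with probability at least
$1-\rho$,
$$
f(x-a) \le 0 \;\mbox{ for all } a \in A,
\qquad
\norm{\Phi(x-\xs)} \le (1+\delta)\norm{x-\xs}.
$$
Suppose this occurs. Since $\xh$ fits $y$ at least as well as $\xs$
does,
\begin{equation}
\norm{\Phi(x-\xh)} \le \norm{y-\Phi\xh}+\norm{\eta}
\le \norm{y-\Phi\xs}+\norm{\eta}
\le (1+\delta)\norm{x-\xs} + 2\norm{\eta}.
\label{eq:fit}
\end{equation}
By (\ref{eq:op}), $f$ is $2\sqrt{N}$-Lipschitz. Some $a \in A$ has
$\norm{\xh-a} \le d_\man(\xh,a) \le T$, and so
$f(x-\xh) \le 2\sqrt{N}\,T$. Adding this inequality to
(\ref{eq:fit}) gives
$$
(1-\delta)\norm{x-\xh} \le (1+\delta)\norm{x-\xs} + 2\norm{\eta} + 2\sqrt{N}\,T.
$$
This proves (\ref{eq:main}), because
$2\delta/(1-\delta) = 2\eps/(9-\eps) \le \eps/4$ and hence
\begin{equation}
\frac{1+\delta}{1-\delta} \le 1+\frac{\eps}{4},
\qquad
\frac{2}{1-\delta} \le 2+\frac{\eps}{4},
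\qquad
\frac{2\sqrt{N}\,T}{1-\delta} \le \frac94\cdot\frac{\eps^2\tau}{3100N}
\le \frac{\eps^2\tau}{936N}.
\label{eq:const}
\end{equation}

\subsection{The order of the number of measurements}
\label{app:count}

It remains to write (\ref{eq:meas}) in the notation of
(\ref{eq:order}). Let $X = NV^{1/K}R\tau^{-1}\eps^{-1}$. We have
$R^K V K^{K/2} \ge \tau^K$, which for $T_0 \ge \tau$ is just
(\ref{eq:cover}) together with $G(\tau) \ge 1$.\footnote{The
inequality also holds if $T_0<\tau$. Let $\omega_K$ be the volume of
the unit ball of $\real^K$. Geodesic balls of radius $T \to 0$ have
volume $(1+o(1))\omega_K T^K$ uniformly, so (\ref{eq:cover}) forces
$\omega_K R^K K^{K/2} \ge 1$. Also $V \ge \omega_K\tau^K$, since $V$
is at least the volume of a $K$-sphere of radius
$\tau$~\cite[Proposition B.5]{ak}. This serves only to confirm that
the logarithm in (\ref{eq:order}) cannot degenerate, and plays no
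part in deriving (\ref{eq:main}) from (\ref{eq:meas}).} Thus
$X \ge \sqrt{N}/\eps \ge \sqrt{2}$, and the left side of
(\ref{eq:meas}) is at most
$$
\frac{162}{\eps^2}\left(K\log(3100X^3)+\log\frac{2}{\rho}\right)
= O\left(\frac{K\log X+\log(1/\rho)}{\eps^2}\right).
$$
Under the normalization of Section~\ref{sec:setup} we have
$V^{1/K} \le V$ and $\log(1/\rho) \ge \log 2$, so this is within
(\ref{eq:order}). \qed

\section{Proof of Theorem~\ref{thm:param}}
\label{app:param}

By (\ref{eq:main}) and the triangle inequality,
$$
r := \norm{\xh-\xs}
\le (2+0.25\eps)\left(\norm{x-\xs}+\norm{\eta}\right) + \frac{\eps^2\tau}{936N}
\le \frac{9\tau}{20}+\frac{\tau}{936} < \frac{\tau}{2}.
$$
By~\cite[Proposition 6.3]{nsw}, two points of $\man$ at Euclidean
distance $r \le \tau/2$ have geodesic distance at most
$\tau-\tau\sqrt{1-2r/\tau}$. This is at most $2r$. \qed

\section{Proof of Theorem~\ref{thm:exact}}
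\label{app:exact}

We use Federer's inequality~\cite[Theorem 4.18]{federer}: for
$p,z \in \man$, the vector $z-p$ is within distance
$\norm{z-p}^2/(2\tau)$ of the linear tangent space at $p$.

Let $\delta = \eps/18$, $\sigma = \delta/(4\sqrt{N})$, and
$T=\sigma^2\tau = \eps^2\tau/(5184N)$. Let $A$ be a $T$-net of size
$G(T)$. Let $W$ be the span of $x-\xs$ and the tangent space at
$\xs$. By the usual volume bound, the unit sphere of $W$ has a
Euclidean $\sigma$-net $S$ with at most $(3/\sigma)^{K+1}$ points.
Put $U = (x-A) \cup S$, so that $\#U+1 \le n$, and define $f$ as in
Appendix~\ref{app:main} with the present $\delta$. By
Lemma~\ref{lem:tail}, with probability at least $1-\rho$ we have
$f \le 0$ on $U$ and
$\norm{\Phi(x-\xs)} \le (1+\delta)\norm{x-\xs}$. In that case
(\ref{eq:fit}) holds, and $f \le 0$ on the cone $C$ of nonnegative
multiples of elements of $U$.

Let $r=\norm{x-\xh}$. We claim that $x-\xh$ is within $2\sigma r$ of
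$C$. If $r \ge \sigma\tau/2$, it is within $T \le 2\sigma r$ of
$x-A$. Suppose $r<\sigma\tau/2$. Since $\norm{\xh-\xs} \le 2r$,
Federer's inequality places $x-\xh = (x-\xs)-(\xh-\xs)$ within
$2r^2/\tau \le \sigma r$ of its orthogonal projection $w$ onto $W$.
In turn, $w$ is within $\sigma\norm{w} \le \sigma r$ of
$\norm{w}u$ for some $u \in S$. This proves the claim.

Since $f$ is $2\sqrt{N}$-Lipschitz,
$f(x-\xh) \le 4\sqrt{N}\sigma r = \delta r$. Adding (\ref{eq:fit})
gives
$$
(1-\eps/9)\,r \le (1+\eps/18)\norm{x-\xs}+2\norm{\eta},
$$
and the first two inequalities of (\ref{eq:const}) give the stated
bound. Finally, with $X \ge \sqrt{N}/\eps$ as in
Appendix~\ref{app:count}, we have
$n \le (5184X^2)^K+(216X)^{K+1}+1$, so $\log n = O(K\log X)$. \qed

\end{document}
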